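# Strong Duality for Equilibrium Problems in Banach Spaces: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual equilibrium problem defined by Bianchi, Hadjisavvas and Pini, for bifunctions that vanish on the diagonal and are convex and lower semicontinuous in the second variable. Their strong duality theorem concerns saddle bifunctions, supercoercive functions and reflexive spaces. We extend it to a class of bifunctions that also contains the monotone upper hemicontinuous ones. The extension holds in any Banach space, under a dual feasibility condition and a weak compactness condition that is automatic in reflexive spaces. The Attouch–Brezis condition then makes the dual problem solvable. We also characterize the bifunctions, and the pairs of constraint set and function, for which strong duality holds for all admissible choices of the remaining data.

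**Keywords:** Equilibrium problems, strong duality, Fitzpatrick transform, qualification conditions.

**2020 Mathematics Subject Classification:** 49J40, 49N15, 47H05.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Given a bifunction $f$ and a function $h$, the generalized equilibrium problem asks for $\bar x\in C$ with

$$f(\bar x,y)+h(y)\ge h(\bar x)\quad\forall y\in C, \tag{EP}$$

and the associated Minty problem asks for $\bar x\in C$ with

$$-f(y,\bar x)+h(y)\ge h(\bar x)\quad\forall y\in C. \tag{MEP}$$

Throughout, $f$ vanishes on the diagonal, and $h$ and $f(x,\cdot)$, $x\in C$, are convex and lower semicontinuous.

Dual problems for (EP) were proposed in [6] and [12]. A dual which is again an equilibrium problem, denoted below by (DEP), was introduced by Bianchi and Pini [5] in finite dimensions, and by Bianchi, Hadjisavvas and Pini [4] in reflexive spaces. Three values are attached to this construction: the value $p$ of the gap problem of (EP), the value $d$ of its Fenchel dual, and the sup-inf value $v$ of (DEP). We say that *strong duality* holds if

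$$\text{(EP) has a solution and}\quad 0=p=d=v. \tag{1}$$

The main theorem of [4] (Theorem 4.3, together with Proposition 3.2) gives (1) when $X$ is reflexive, $f(\cdot,y)$ is concave and upper semicontinuous, and $h$ is supercoercive. Theorem 4.4 there adds that (DEP) is solvable if $C\cap\operatorname{int}\operatorname{dom}h\neq\emptyset$. The concavity assumption excludes many monotone variational inequalities, already in dimension one.

Our main result, Theorem 4.2, weakens all these hypotheses.

- Concavity and upper semicontinuity of $f(\cdot,y)$ are replaced by two conditions **(T)** and **(U)**, which also hold for monotone upper hemicontinuous bifunctions.
- Reflexivity is replaced by a condition **(W)** on $C$ and $h$.
- Supercoercivity is replaced by the requirement that the set $Q$ of dual feasible linear perturbations generate a closed subspace.
- For the solvability of (DEP), the interior point condition is replaced by the Attouch–Brezis condition.

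We then prove the following characterizations.

- For fixed $f$, strong duality holds for every $h$ with finite conjugate and weakly compact sublevel sets if and only if $f$ satisfies **(T)** and **(U)** (Theorem 5.1).
- Under **(T)**, **(U)** and **(W)**, strong duality holds for all small linear perturbations of $h$ if and only if $0\in\operatorname{int}Q$ (Theorem 5.2).
- For fixed $C$ and $h$, it holds for every $f$ satisfying **(T)** and **(U)** if and only if **(W)** holds and $\operatorname{dom}\sigma_C+\operatorname{dom}h^*=X^*$. When in addition $C$ has nonempty relative interior, we also determine when (DEP) is solvable for all these $f$ (Theorem 5.3).
- In reflexive spaces, (DEP) is solvable for every supercoercive $h$ with $C\cap\operatorname{int}\operatorname{dom}h\ne\emptyset$ if and only if $f$ is diagonally concave. No continuity in the first variable is needed (Theorem 4.6).

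The idea of obtaining existence results by applying Fenchel duality to Fitzpatrick-type functions is taken from Simons and Zălinescu [15]; for bifunctions see [1, 3, 7]. Diagonal concavity is due to Zhou and Chen [17], and **(U)** is a quantitative relative of the upper sign property of [8]. Solvability of perturbed primal or Minty problems was used to characterize maximality of monotone bifunctions in [10], and monotonicity of operators in [11]. The necessity of qualification conditions in convex optimization is studied, in a different sense, in [9].

Section 2 collects the tools and the hypotheses. Section 3 deals with (EP) and (MEP). Section 4 contains the duality theorems, and Section 5 the necessity results.

## 2. Preliminaries

We regard $X$ as a subspace of $X^{**}$. The indicator function, support function and normal cone of $C$ are denoted by $\delta_C$, $\sigma_C$ and $N_C$, and $\overline C^{w^*}$ is the weak\* closure of $C$ in $X^{**}$. We write $\operatorname{cone}D=\bigcup_{t>0}tD$, and $\square$ for infimal convolution. A function $k$ is *supercoercive* if $k(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

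If $k$ is proper, convex and lower semicontinuous on $X$, then $k^{**}$ denotes the conjugate of $k^*$ on $X^{**}$. It extends $k$, and its epigraph is the weak\* closure of the epigraph of $k$. Consequently,

$$\operatorname{dom}k^{**}\subseteq X\quad\text{if the sublevel sets of $k$ are weakly compact.} \tag{2}$$

We use two known results.

**Theorem 2.1.** (see [2] and [16, Theorems 2.7.1 and 2.8.7])

(a) *Let $Z,Y$ be Banach spaces, let $\Psi:Z\times Y\to\,]-\infty,+\infty]$ be convex and lower semicontinuous, and put $w(u)=\inf_z\Psi(z,u)$. If $\operatorname{cone}(\operatorname{dom}w)$ is a closed subspace and $w(0)>-\infty$, then $w(0)$ is finite and $\partial w(0)\ne\emptyset$.*

(b) *Let $k_1,k_2$ be proper, convex and lower semicontinuous on $X$. If $\operatorname{cone}(\operatorname{dom}k_1-\operatorname{dom}k_2)$ is a closed subspace, then $(k_1+k_2)^*=k_1^*\,\square\,k_2^*$ and $\partial(k_1+k_2)=\partial k_1+\partial k_2$.*

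**Theorem 2.2.** (Saint Raymond [14]; see also [13]) *Let $k$ be proper, convex and lower semicontinuous on $X$. If $k-x^*$ attains its minimum for every $x^*\in X^*$, then the sublevel sets of $k$ are weakly compact.*

As in [4], bifunctions are *lower normal* on $C$: they are real-valued on $C\times C$, equal to $-\infty$ if $x\notin C$, and equal to $+\infty$ if $x\in C$, $y\notin C$. The basic assumptions are:

**(A)** $f$ is lower normal on $C$ and, for every $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous;

**(B)** $h:X\to\,]-\infty,+\infty]$ is convex and lower semicontinuous, and $C_1:=C\cap\operatorname{dom}h\neq\emptyset$.

The *Fitzpatrick transform* of $f$ is

$$\varphi_f(y,x^*)=\sup_{x\in C}\big(\langle x^*,x\rangle+f(x,y)\big),\qquad (y,x^*)\in X\times X^*.$$

Under **(A)**, the following properties are immediate.

**P1** $\varphi_f$ is convex and lower semicontinuous, $\varphi_f(y,x^*)\ge\langle x^*,y\rangle$, and $\varphi_f(y,x^*)=+\infty$ for $y\notin C$.

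**P2** $\varphi_f(y,x^*+z^*)\le\varphi_f(y,x^*)+\sigma_C(z^*)$.

For $x,y\in C$ put

$$\tilde f(x,y)=\inf_{x^*\in X^*}\big(\varphi_f(y,x^*)-\langle x^*,x\rangle\big).$$

Thus $\tilde f(\cdot,y)$ is the infimum of the continuous affine majorants of $f(\cdot,y)$. It is concave, and $\tilde f\ge f$. We shall consider the following conditions, where $x_t=x+t(y-x)$:

**(T)** $\tilde f(y,y)=0$ for all $y\in C$;

**(U)** $f(x,y)\ge\inf_{0<t\le1}\big(-f(x_t,x)/t\big)$ for all $x,y\in C$;

**(W)** $\overline C^{w^*}\cap\operatorname{dom}h^{**}\subseteq X$.

Condition **(W)** holds if $X$ is reflexive, if $C$ is weakly compact, or, by (2), if $h$ has weakly compact sublevel sets. Finally, $f$ is *diagonally concave* if $\sum_i\lambda_if(x_i,b)\le0$ for every convex combination $b=\sum_i\lambda_ix_i$ of points of $C$.

**Proposition 2.3.** *Let $f$ satisfy* **(A)**.

(i) *Condition* **(T)** *holds if $f(\cdot,y)$ is concave and upper semicontinuous for all $y\in C$. It also holds if $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C\times C$. It is preserved under sums.*

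(ii) *Condition* **(T)** *implies diagonal concavity.*

(iii) *Condition* **(U)** *holds if $f$ is upper hemicontinuous, that is, $\limsup_{t\downarrow0}f(x_t,y)\le f(x,y)$ for all $x,y\in C$.*

*Proof.* (i) Condition **(T)** means that for all $y\in C$ and $\varepsilon>0$ there is $x^*$ with

$$f(x,y)\le\langle x^*,y-x\rangle+\varepsilon\quad\forall x\in C.$$

In the first case take an $\varepsilon$-subgradient of $-f(\cdot,y)$ at $y$. In the second, take an $\varepsilon$-subgradient of $f(y,\cdot)$ at $y$. Inequalities of this form can be added.

(ii) We have $\sum_i\lambda_if(x_i,b)\le\sum_i\lambda_i\tilde f(x_i,b)\le\tilde f(b,b)=0$.

(iii) Let $\alpha$ be the infimum in **(U)**; we may assume it finite. From $0=f(x_t,x_t)\le(1-t)f(x_t,x)+tf(x_t,y)$ we get $f(x_t,y)\ge(1-t)\alpha$. Let $t\downarrow0$. □

## 3. Existence results for the primal and Minty problems

We denote the solution sets of (EP) and (MEP) by $S_{\rm EP}$ and $S_{\rm MEP}$. Under **(A)** and **(B)**, both are contained in $C_1$. The first lemma is a variant of Minty's classical argument.

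**Lemma 3.1.** *Assume* **(A)** *and* **(B)**.

(i) *Suppose that* **(T)** *holds and that $x\in C_1$ satisfies $\tilde f(x,y)+h(y)\ge h(x)$ for all $y\in C_1$. Then $x\in S_{\rm MEP}$. In particular,* **(T)** *implies $S_{\rm EP}\subseteq S_{\rm MEP}$.*

(ii) *If* **(U)** *holds, then $S_{\rm MEP}\subseteq S_{\rm EP}$.*

*Proof.* It suffices to test both problems at points $y\in C_1$. For such $y$ and $x\in C_1$, we have $x_t\in C_1$ and $h(x)-h(x_t)\ge t(h(x)-h(y))$.

(i) For $0<t<1$, concavity of $\tilde f(\cdot,x_t)$ gives

$$0=\tilde f(x_t,x_t)\ge(1-t)\tilde f(x,x_t)+tf(y,x_t)\ge t(1-t)\big(h(x)-h(y)\big)+tf(y,x_t).$$

Divide by $t$ and let $t\downarrow0$. Lower semicontinuity of $f(y,\cdot)$ yields $f(y,x)\le h(y)-h(x)$.

(ii) If $x\in S_{\rm MEP}$, then $-f(x_t,x)\ge h(x)-h(x_t)\ge t(h(x)-h(y))$ for $0<t\le1$. By **(U)**, $f(x,y)\ge h(x)-h(y)$. □

Following [4], we put

$$\xi(y,x^*)=\varphi_f(y,x^*)+h(y)+h^*(-x^*),\qquad S=\{(y,x^*):\xi(y,x^*)=0\}.$$

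By P1 and the Fenchel–Young inequality, $\xi\ge0$.

**Proposition 3.2.** *Assume* **(A)**, **(B)**, **(T)** *and* **(U)**. *Then $(x,x^*)\in S$ if and only if*

$$x\in C,\qquad x^*\in\partial f(x,\cdot)(x),\qquad -x^*\in\partial h(x).$$

*In this case $x\in S_{\rm EP}$.*

*Proof.* The equality $\xi(x,x^*)=0$ holds exactly when $\varphi_f(x,x^*)=\langle x^*,x\rangle$ and $-x^*\in\partial h(x)$. The first of these conditions says that $x$ solves (MEP) with the linear function $-x^*$ in place of $h$. By Lemma 3.1, this is equivalent to $x$ solving (EP) with the same function, that is, to $x\in C$ and $x^*\in\partial f(x,\cdot)(x)$. Adding the two subgradient inequalities gives the last assertion. □

Our substitute for supercoercivity is expressed through the convex set

$$Q=\{x^*+z^*:\ \varphi_f(y,x^*)<+\infty\text{ for some }y\in\operatorname{dom}h,\ \ z^*\in\operatorname{dom}h^*\}.$$

A functional $u^*$ belongs to $Q$ exactly when the function $\xi$ associated with $f$ and $h-u^*$ is finite somewhere. In this sense $Q$ is the set of dual feasible perturbations. Under **(T)**, any $y\in C_1$ admits an $x_0^*$ with $\varphi_f(y,x_0^*)<+\infty$, so P2 gives

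$$Q\supseteq x_0^*+\operatorname{dom}\sigma_C+\operatorname{dom}h^*. \tag{3}$$

**Theorem 3.3.** *Assume* **(A)**, **(B)**, **(T)** *and* **(W)**, *and let $\operatorname{cone}Q$ be a closed subspace of $X^*$. Then $\inf\xi=0$ and $S_{\rm MEP}\neq\emptyset$. If* **(U)** *also holds, then $S_{\rm EP}=S_{\rm MEP}$.*

*Proof.* Consider

$$w(u^*)=\inf_{(y,x^*)\in X\times X^*}\big(\varphi_f(y,x^*)+h(y)+h^*(u^*-x^*)\big).$$

Then $\operatorname{dom}w=Q$ and $w(0)=\inf\xi\ge0$. By Theorem 2.1(a), $w(0)$ is finite and there is $x^{**}\in\partial w(0)\subseteq X^{**}$. Hence, for all $y,x^*,z^*$,

$$w(0)+\langle x^{**},x^*+z^*\rangle\le\varphi_f(y,x^*)+h(y)+h^*(z^*).$$

Taking the supremum over $z^*\in\operatorname{dom}h^*$, we obtain

$$w(0)+\langle x^{**},x^*\rangle+h^{**}(x^{**})\le\varphi_f(y,x^*)+h(y)\quad\forall (y,x^*). \tag{4}$$

Fix a pair $(y,x^*)$ for which the right-hand side is finite. Then (4) shows that $x^{**}\in\operatorname{dom}h^{**}$. Now replace $x^*$ in (4) by $x^*+tz^*$, use P2, and let $t\to+\infty$. This gives $\langle x^{**},z^*\rangle\le\sigma_C(z^*)$ for all $z^*$, that is, $x^{**}\in\overline C^{w^*}$.

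By **(W)**, $x^{**}$ is a point $\bar x$ of $X$, and therefore of $C_1$. Taking the infimum over $x^*$ in (4), we find

$$w(0)+h(\bar x)\le\tilde f(\bar x,y)+h(y)\quad\forall y\in C_1.$$

The choice $y=\bar x$ and **(T)** give $w(0)\le0$, so $w(0)=0$. The remaining assertions follow from Lemma 3.1. □

## 4. The dual equilibrium problem

We recall the construction of [4], assuming **(A)** and **(B)**. Since $h^*$ need not be finite, the dual variables range over the nonempty set

$$D_h=\{x^*\in X^*:h^*(-x^*)<+\infty\}.$$

With $g(x)=\sup_{y\in C_1}(-f(x,y)-h(y))$, let

$$p=\inf_{x\in X}\big(g(x)+h(x)\big),\qquad d=\sup_{x^*\in D_h}\big(-g^*(x^*)-h^*(-x^*)\big).$$

We have $g+h\ge0$, and the zeros of $g+h$ are the solutions of (EP).

The dual bifunction is $\Phi_f(x^*,y^*)=(\varphi_f(\cdot,x^*))^*(y^*)$. The dual equilibrium problem asks for $\bar x^*\in D_h$ with

$$\Phi_f(\bar x^*,y^*)+h^*(-y^*)\ge h^*(-\bar x^*)\quad\forall y^*\in D_h. \tag{DEP}$$

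Finally, put

$$\theta(x^*)=\inf_{y^*\in D_h}\big(\Phi_f(x^*,y^*)+h^*(-y^*)-h^*(-x^*)\big),\qquad v=\sup_{x^*\in D_h}\theta(x^*).$$

Thus $x^*\in D_h$ solves (DEP) if and only if $\theta(x^*)\ge0$. When $h^*$ is real-valued, these are the problem and the values considered in [4].

**Lemma 4.1.** *Assume* **(A)** *and* **(B)**. *For all $y\in X$ and $x^*\in D_h$,*

$$-\xi(y,x^*)\le\theta(x^*)\le0,\qquad -\xi(y,x^*)\le-g^*(x^*)-h^*(-x^*)\le p.$$

*In particular, $x^*$ solves* (DEP) *whenever $(y,x^*)\in S$ for some $y$.*

*Proof.* By P1, $\theta(x^*)\le\Phi_f(x^*,x^*)\le0$. The bound by $p$ is the Fenchel–Young inequality.

For the lower bounds we may assume $\xi(y,x^*)<+\infty$, so that $y\in C_1$. Two applications of the Fenchel–Young inequality give

$$\Phi_f(x^*,y^*)+h^*(-y^*)\ge-\varphi_f(y,x^*)-h(y).$$

Moreover, $g\ge-f(\cdot,y)-h(y)$ implies $g^*(x^*)\le\varphi_f(y,x^*)+h(y)$. □

We can now prove the main result.

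**Theorem 4.2.** *Let $X$ be a Banach space. Assume* **(A)**, **(B)**, **(T)**, **(U)** *and* **(W)**, *and let $\operatorname{cone}Q$ be a closed subspace of $X^*$.*

(i) *Strong duality holds:* (EP) *has a solution, and*

$$0=p=d=\sup_{x^*\in D_h}\ \inf_{y^*\in D_h}\big(\Phi_f(x^*,y^*)+h^*(-y^*)-h^*(-x^*)\big).$$

(ii) *If, in addition, $\operatorname{cone}(C-\operatorname{dom}h)$ is a closed subspace of $X$, then for every $\bar x\in S_{\rm EP}$ there is $x^*$ with $(\bar x,x^*)\in S$. This $x^*$ solves* (DEP) *and attains the supremum defining $d$.*

*Proof.* (i) By Theorem 3.3, $S_{\rm EP}\ne\emptyset$ and $\inf\xi=0$. The first fact gives $p=0$. Lemma 4.1 then gives $0=-\inf\xi\le v\le0$ and $0=-\inf\xi\le d\le p=0$.

(ii) The point $\bar x$ minimizes $f(\bar x,\cdot)+h$, and $\operatorname{dom}f(\bar x,\cdot)=C$. By Theorem 2.1(b), there is $x^*\in\partial f(\bar x,\cdot)(\bar x)$ with $-x^*\in\partial h(\bar x)$. Apply Proposition 3.2 and Lemma 4.1. □

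**Remark 4.3.** Suppose that $X$ is reflexive, $f(\cdot,y)$ is concave and upper semicontinuous, and $h$ is supercoercive. Then **(W)** is automatic, and **(T)** and **(U)** follow from Proposition 2.3. Since $h^*$ is real-valued, (3) gives $Q=X^*$. If $C$ meets $\operatorname{int}\operatorname{dom}h$, then $\operatorname{cone}(C-\operatorname{dom}h)=X$. We thus recover Theorems 4.3 and 4.4 of [4]. □

**Example 4.4.** (a) Let $X=C=\mathbb R$, $h=0$ and $f(x,y)=(x^3+y)(y-x)$. This bifunction is neither monotone nor concave in $x$. It is continuous, and it is the sum of the monotone bifunction $x^3(y-x)$ and the saddle bifunction $y(y-x)$, so **(T)** and **(U)** hold. Since $\varphi_f(y,y^3+y)=y^4+y^2$, we have $Q=\mathbb R$. Both parts of Theorem 4.2 apply, although $h$ is not coercive.

(b) Let $X=L^1(0,1)$ and $C=\{x:\int x=1\}$. Let $h(x)=\int x\log x$ for $x\ge0$, and $h(x)=+\infty$ otherwise. Let $f(x,y)=\langle Gx,y-x\rangle$, where $G:C\to L^\infty(0,1)$ is any monotone hemicontinuous operator.

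The sublevel sets of $h$ are weakly compact by the Dunford–Pettis theorem, and $h^*(x^*)=\int e^{x^*-1}$ is finite. Hence **(W)** holds and $Q=X^*$. Subtracting nonnegative constants from elements of $C$ shows that $C-\operatorname{dom}h$ contains every $u$ with $\int u\le1$. Both parts of Theorem 4.2 apply, although $X$ is not reflexive and neither $C$ nor $\operatorname{dom}h$ has interior points. □

To describe all solutions of (DEP), we use the larger set

$$Q^+=\{x^*+z^*:\ \varphi_f(\cdot,x^*)\text{ is proper},\ z^*\in\operatorname{dom}h^*\}\supseteq Q.$$

**Proposition 4.5.** *Assume* **(A)**, **(B)** *and* **(W)**, *and let $\operatorname{cone}Q^+=X^*$. Then*

$$\theta(x^*)=-\inf_{y\in X}\xi(y,x^*)\quad\forall x^*\in D_h,$$

*and the infimum is attained. In particular, $v=-\inf\xi$, and $x^*$ solves* (DEP) *if and only if $(y,x^*)\in S$ for some $y$.*

*Proof.* By Lemma 4.1, we may assume that $\theta(x^*)$ is finite. Then $k=\varphi_f(\cdot,x^*)$ is proper, since otherwise $\Phi_f(x^*,\cdot)\equiv-\infty$. Put $c=-\theta(x^*)-h^*(-x^*)$, so that

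$$k^*(y^*)+h^*(-y^*)\ge-c\quad\forall y^*\in X^*.$$

By Lemma 4.1 again, it suffices to find $y$ with $k(y)+h(y)\le c$.

Let $n>\|x^*\|$. Since $k\ge x^*$, the function $k_n=k\,\square\,n\|\cdot\|$ is finite, convex and Lipschitz, and $k_n^*\ge k^*$. Theorem 2.1(b) gives $\inf(k_n+h)\le c$. So there are $y_n\in C$ and $z_n\in\operatorname{dom}h$ with

$$k(y_n)+h(z_n)+n\|y_n-z_n\|\le c+1/n. \tag{5}$$

Since $k(y_n)+h(z_n)\ge\langle x^*,y_n-z_n\rangle-h^*(-x^*)$, it follows that $\|y_n-z_n\|\to0$.

We claim that $(z_n)$ is bounded. Let $u^*=x_0^*+z_0^*\in Q^+$, where $\varphi_f(y_0,x_0^*)$ and $h^*(z_0^*)$ are finite. Convexity of $\varphi_f$ and P1, applied at the midpoint of $(y_n,x^*)$ and $(y_0,x_0^*)$, give

$$k(y_n)\ge\tfrac12\langle x^*+x_0^*,y_n+y_0\rangle-\varphi_f(y_0,x_0^*).$$

Averaging two Fenchel–Young inequalities gives

$$h(z_n)\ge\tfrac12\langle z_0^*-x^*,z_n\rangle-\tfrac12h^*(z_0^*)-\tfrac12h^*(-x^*).$$

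Adding these and using (5), we see that

$$\langle u^*,z_n\rangle+\langle x^*+x_0^*,y_n-z_n\rangle$$

is bounded above. Hence $\sup_n\langle u^*,z_n\rangle<+\infty$. As $\operatorname{cone}Q^+=X^*$, the uniform boundedness principle proves the claim.

Now $k(y_n)$ is bounded below, so $h(z_n)$ is bounded above. Along a common subnet, $(y_n)$ and $(z_n)$ converge weak\* to a point of $\overline C^{w^*}\cap\operatorname{dom}h^{**}$. By **(W)** this is a point $y\in X$, and the convergence is weak. Weak lower semicontinuity and (5) yield $k(y)+h(y)\le c$. □

In a reflexive space, under the interior point condition of [4], the solvability of (DEP) is governed by a purely algebraic property of $f$.

**Theorem 4.6.** *Let $X$ be reflexive and let $f$ satisfy* **(A)**. *The following are equivalent:*

(i) *$f$ is diagonally concave;*

(ii) (DEP) *is solvable whenever $h$ satisfies* **(B)**, *$C\cap\operatorname{int}\operatorname{dom}h\ne\emptyset$, and either $h+\delta_C$ or some $f(\tilde x,\cdot)$, $\tilde x\in C$, is supercoercive;*

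(iii) *$v=0$ for each of the functions $h=n\|\cdot-b\|^2$, $b\in C$, $n\ge1$.*

*Proof.* (i)⇒(ii). Consider the finitely supported probability measures $\mu$ on $C$ whose barycenter $b_\mu$ lies in $\operatorname{dom}h$. For each of them, define the closed convex set

$$K_\mu=\Big\{y\in C:\int f(x,y)\,d\mu(x)+h(y)\le h(b_\mu)\Big\}.$$

Take $\mu_1,\dots,\mu_m$ and a convex combination $b=\sum_j\lambda_jb_{\mu_j}$. Diagonal concavity, applied to the measure $\sum_j\lambda_j\mu_j$, and convexity of $h$ give

$$\sum_j\lambda_j\Big(\int f(x,b)\,d\mu_j(x)+h(b)-h(b_{\mu_j})\Big)\le0.$$

So $b\in K_{\mu_j}$ for some $j$ with $\lambda_j>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $K_\mu$ have the finite intersection property.

Fix $y_0\in C\cap\operatorname{int}\operatorname{dom}h$. The functions $h$ and $f(x,\cdot)$ have continuous affine minorants. Hence, if $h+\delta_C$ is supercoercive, every $K_\mu$ is bounded. If $f(\tilde x,\cdot)$ is supercoercive, then $K_\mu$ is bounded for the measure with masses $1-t$ at $y_0$ and $t$ at $\tilde x$, which is admissible for small $t>0$. In both cases, weak compactness provides a point $\bar x\in C_1$ common to all the $K_\mu$.

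It follows that the convex hull of

$$\{(x,r):x\in C,\ r\le f(x,\bar x)+h(\bar x)\}$$

does not meet the convex set $\{(z,r):r>h(z)\}$. The latter set has interior points, because $h$ is continuous at $y_0$. A separating hyperplane cannot be vertical, since $y_0\in C\cap\operatorname{int}\operatorname{dom}h$. So there are $x^*\in X^*$ and $\gamma\in\mathbb R$ with

$$\langle x^*,x\rangle+f(x,\bar x)+h(\bar x)\le\gamma\le\langle x^*,z\rangle+h(z)\quad\forall x\in C,\ z\in X.$$

This says that $\xi(\bar x,x^*)\le0$. By Lemma 4.1, $x^*$ solves (DEP).

(ii)⇒(iii). A solution of (DEP) gives $v\ge0$, and $v\le0$ by Lemma 4.1.

(iii)⇒(i). Let $b=\sum_i\lambda_ix_i$ be a convex combination of points of $C$ with positive weights. Put $k=\sum_i\lambda_if(x_i,\cdot)$ and $h=n\|\cdot-b\|^2$.

Since $v=0$, some $\varphi_f(\cdot,x^*)$ is proper. As $h^*$ is finite, $Q^+=X^*$, and Proposition 4.5 gives $\inf\xi=0$. Moreover,

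$$\varphi_f(y,x^*)\ge k(y)+\langle x^*,b\rangle,\qquad h^*(-x^*)\ge-\langle x^*,b\rangle.$$

Hence there is $y_n$ with $k(y_n)+n\|y_n-b\|^2\le1/n$. Because $k$ has a continuous affine minorant, $y_n\to b$. Lower semicontinuity gives $k(b)\le0$. □

**Remark 4.7.** A saddle bifunction vanishing on the diagonal is diagonally concave. Theorem 4.6 therefore also extends Theorem 5.2 of [4], and removes its assumption on an affine majorant.

For $f(x,y)=\langle Gx,y-x\rangle$, diagonal concavity tested on two points gives monotonicity of $G$. By Proposition 2.3, both **(T)** and diagonal concavity are then equivalent to monotonicity of $G$. □

## 5. Necessity of the assumptions

We first fix the bifunction and let $h$ vary.

**Theorem 5.1.** *Let $f$ satisfy* **(A)**. *The following are equivalent:*

(i) *$f$ satisfies* **(T)** *and* **(U)**;

(ii) *strong duality holds for every $h$ that satisfies* **(B)** *and has a real-valued conjugate and weakly compact sublevel sets;*

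(iii) *strong duality holds for every $h$ that is affine on a closed segment of $C$, possibly a point, and equals $+\infty$ elsewhere.*

*If $X$ is reflexive, these conditions are also equivalent to strong duality for every supercoercive $h$ satisfying* **(B)**.

*Proof.* (i)⇒(ii) follows from (2), (3) and Theorem 4.2, and (ii)⇒(iii) is clear.

Assume (iii). For $y\in C$, take $h=\delta_{\{y\}}$. By biconjugation of $\varphi_f(\cdot,x^*)$,

$$\theta(x^*)=\inf_{y^*\in X^*}\big(\Phi_f(x^*,y^*)-\langle y^*,y\rangle\big)+\langle x^*,y\rangle=\langle x^*,y\rangle-\varphi_f(y,x^*).$$

Hence $0=v=-\tilde f(y,y)$, which is **(T)**.

To prove **(U)**, let $x\ne y$ in $C$, and let $\alpha$ be a real number smaller than the infimum in **(U)**. Define $h(x_t)=-\alpha t$ for $0\le t\le1$, and $h=+\infty$ elsewhere. For $t>0$,

$$f(x_t,x)+h(x)-h(x_t)=f(x_t,x)+\alpha t<0,$$

so $x_t\notin S_{\rm EP}$. Since $S_{\rm EP}\neq\emptyset$, we must have $x\in S_{\rm EP}$. Testing (EP) at $y$ gives $f(x,y)\ge\alpha$, and **(U)** follows.

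In a reflexive space, the supercoercive functions satisfying **(B)** form a class between those of (iii) and (ii). This proves the last assertion. □

Next we fix both $f$ and $h$, and consider linear perturbations.

**Theorem 5.2.** *Assume* **(A)**, **(B)**, **(T)**, **(U)** *and* **(W)**, *and let $O\subseteq X^*$ be open. The following are equivalent:*

(i) *$O\subseteq Q$;*

(ii) *strong duality holds for $f$ and $h-u^*$, for every $u^*\in O$;*

(iii) *the value $v$ associated with $f$ and $h-u^*$ is finite for every $u^*\in O$.*

*Proof.* Replacing $h$ by $h-u^*$ preserves **(B)** and **(W)**, and changes $Q$ and $Q^+$ into $Q-u^*$ and $Q^+-u^*$. Thus (i)⇒(ii) follows from Theorem 4.2, and (ii)⇒(iii) is clear.

Assume (iii) and let $u^*\in O$. There is $x^*$ with $h^*(u^*-x^*)<+\infty$ and $\Phi_f(x^*,x^*)>-\infty$. The second inequality means that $\varphi_f(\cdot,x^*)$ is proper, so $u^*\in Q^+$. Hence $O\subseteq Q^+$.

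For every $u^*\in O$, the set $Q^+-u^*$ is now a neighbourhood of $0$, so Proposition 4.5 applies to $h-u^*$. It shows that the corresponding function $\xi$ has a finite infimum, that is, $u^*\in Q$. □

Finally we fix $C$ and $h$, and let the bifunction vary. We call $f$ *admissible* if it satisfies **(A)**, **(T)** and **(U)**. We write $\operatorname{ri}C$ for the interior of $C$ in its closed affine hull; it is always nonempty in finite dimensions.

**Theorem 5.3.** *Let $h$ satisfy* **(B)**.

(a) *The following are equivalent:*

- (i) **(W)** *holds and $\operatorname{dom}\sigma_C+\operatorname{dom}h^*=X^*$;*
- (ii) *strong duality holds for every admissible $f$;*
- (iii) *strong duality holds for every bifunction given on $C\times C$ by $f(x,y)=\langle a^*,y-x\rangle$, $a^*\in X^*$.*

(b) *Suppose that these conditions hold and that $\operatorname{ri}C\ne\emptyset$. Then* (DEP) *is solvable for every admissible $f$ if and only if*

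$$\operatorname{dom}h\cap\operatorname{ri}C\ne\emptyset\quad\text{and}\quad\partial(h+\delta_C)=\partial h+N_C. \tag{6}$$

*Proof.* Put $k=h+\delta_C$.

(a) The implication (i)⇒(ii) follows from (3) and Theorem 4.2, and (ii)⇒(iii) is clear.

Assume (iii). Solvability of (EP) for $f(x,y)=\langle a^*,y-x\rangle$ means that $k+a^*$ attains its minimum. Hence $k^*$ is real-valued and, by Theorem 2.2 and (2), $\operatorname{dom}k^{**}\subseteq X$. For the same $f$ we have $g=a^*+\delta_C+k^*(-a^*)$, and therefore

$$d=k^*(-a^*)-(\sigma_C\,\square\,h^*)(-a^*). \tag{7}$$

Since $d=0$ for every $a^*$, we get $\sigma_C\,\square\,h^*=k^*$. Comparing domains gives $\operatorname{dom}\sigma_C+\operatorname{dom}h^*=X^*$. Taking conjugates on $X^{**}$ gives

$$\delta_{\overline C^{w^*}}+h^{**}=k^{**},$$

which implies **(W)**.

(b) For every admissible $f$, (3) gives $Q=X^*$. By Proposition 4.5, (DEP) is then solvable exactly when $S\ne\emptyset$.

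Suppose that (6) holds. Let $f$ be admissible and take $\bar x\in S_{\rm EP}$. Since $C_1$ meets $\operatorname{ri}C$, the set $\operatorname{cone}(C-C_1)$ is the closed subspace parallel to the closed affine hull of $C$. Theorem 2.1(b) and (6) yield

$$0\in\partial f(\bar x,\cdot)(\bar x)+\partial k(\bar x)=\partial f(\bar x,\cdot)(\bar x)+N_C(\bar x)+\partial h(\bar x).$$

As $\operatorname{dom}f(\bar x,\cdot)=C$, adding $N_C(\bar x)$ does not change the first set on the right. Proposition 3.2 gives $S\ne\emptyset$.

Conversely, suppose that $S\neq\emptyset$ for every admissible $f$. Let $-a^*\in\partial k(x)$ and take $f(x',y)=\langle a^*,y-x'\rangle$. Then

$$\xi(y,x^*)=k(y)+\langle a^*,y\rangle+\sigma_C(x^*-a^*)+h^*(-x^*).$$

Since $x$ minimizes $k+a^*$ and $S\ne\emptyset$, there is $x^*$ with $(x,x^*)\in S$. By Proposition 3.2, $x^*-a^*\in N_C(x)$ and $-x^*\in\partial h(x)$, so $-a^*\in\partial h(x)+N_C(x)$. The inclusion $\partial h+N_C\subseteq\partial k$ always holds, so the sum rule in (6) follows.

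It remains to exclude $C_1\cap\operatorname{ri}C=\emptyset$. In that case, separation in the closed affine hull of $C$ gives a continuous affine function $\ell$ with $\ell>0$ on $\operatorname{ri}C$ and $\ell\le0$ on $C_1$. Then $\ell\ge0$ on $C$ and $\ell=0$ on $C_1$. The bifunction

$$f(x,y)=\sqrt{\ell(x)}-\sqrt{\ell(y)},\qquad x,y\in C,$$

is admissible by Proposition 2.3. For $x\in C_1$ and $y\in\operatorname{ri}C$, we have $f(x,x_t)=-\sqrt{t\,\ell(y)}$, so $\partial f(x,\cdot)(x)=\emptyset$. By Proposition 3.2, $S=\emptyset$, a contradiction. □

**Remark 5.4.** Theorem 4.3 of [4] is stated for $h$ supercoercive *on $C$*, while its proof and the definition of the dual problem there use that $h^*$ is real-valued. This is why we have read it with $h$ supercoercive on $X$. Supercoercivity on $C$ alone does not suffice.

Indeed, let $C$ and $N$ be closed subspaces of a Hilbert space such that $C\cap N=\{0\}$ and $C+N$ is not closed. Then $h=\delta_N$ is supercoercive on $C$, but

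$$\operatorname{dom}\sigma_C+\operatorname{dom}h^*=C^\perp+N^\perp\ne X^*.$$

For $a^*\notin C^\perp+N^\perp$ and $f(x,y)=\langle a^*,y-x\rangle$, we have $p=0$, whereas (7) gives $d=-\infty$. □
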